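# Totally Asynchronous Approximate Solution of Convex Feasibility Problems with Logarithmic Movement per Agent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $m$ agents with private convex constraints that couple neighboring variables, and ask how much work must fall on any single agent. Each agent's local domain has diameter at most $D$, and every constraint is to be met within a tolerance $\varepsilon$. We propose a projection–consensus algorithm whose weights grow exponentially with the distance traveled. It needs reliable two-way links, but no bound on delays and no assumption on the order of updates. If one point satisfies all constraints that ever appear, then every agent moves a total distance $O(D^2\varepsilon^{-1}\log m)$ and every link carries $O(D^2\varepsilon^{-2}\log m)$ messages. When constraints arrive online, variables may have high dimension and $m\ge\varepsilon^{-4}$, the movement bound is optimal even among centralized methods. A second algorithm handles up to $T$ arbitrary time-stamped changes of constraints, provided that the problem stays feasible. Beyond the logarithmic term, an agent then pays only for changes within $O(2^{\log^*T}D/\varepsilon)$ hops of it, on any network.**

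***Index Terms*—Convex feasibility problem, asynchronous algorithm, sparsely coupled constraints, adaptive weights, time-varying constraints**

## I. Introduction

In a distributed convex feasibility problem (CFP), a group of agents seeks a point satisfying all of their private convex constraints. In the standard methods [2], [3], each agent stores the whole solution vector. Xiao, Liu and Hu [1] showed that an agent needs only its own variable and copies of those in its constraint. Their algorithms combine local projections with doubly stochastic averaging. The asynchronous versions converge if every operation recurs and a semaphore prevents conflicts. They list convergence rates and weights that are not doubly stochastic among their future directions.

The purpose of local storage is to keep the burden on an agent small as the network grows. However, small storage does not imply small total work. Example 1 below gives a tree on which the algorithms of [1] force one agent to move a distance proportional to the number of agents. For a battery-powered sensor, this lifetime load is what matters.

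The existing analyses that we know of do not control this load under arbitrary asynchrony.

- Fejér monotonicity and paracontractions [4], [5], and the total $s$-energy [8], control sums over the whole network.
- Rates for asynchronous iterations typically assume bounded delays or random activations [6], [7].
- Decomposition methods solve classes of linear and convex programs in logarithmically many synchronous rounds [9], [11]. They use large messages that disclose the constraints. A constant number of rounds is impossible in general [10].
- For changing constraints, convex body chasing [12], [13] and dynamic local search [14] bound the total movement or total work. The dynamic-LOCAL model [15] limits the distance at which a change may alter the solution, but lets the algorithm see the whole input.

In this paper, we bound the load on every individual agent under every schedule. We assume local domains of diameter at most $D$, a tolerance $\varepsilon$, and reliable two-way links.

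1. If all constraints that ever appear have a common solution, each agent moves $O(D^2\varepsilon^{-1}\log m)$ in total (Theorem 1). The bound does not depend on degrees, dimensions or conditioning. On networks of polynomial growth it does not depend on $m$.
2. Suppose instead that constraints change at most $T$ times, each change is time-stamped, and the problem is always feasible. Then the bound for an agent grows only with the number of changes within $O(2^{\log^*T}D/\varepsilon)$ hops of it (Theorem 2).
3. For constraints arriving online, with high-dimensional variables and $m\ge\varepsilon^{-4}$, no method improves the first bound by more than a constant factor (Theorem 3). This holds on networks of degree three when $\log m=O(1/\varepsilon)$.

Several ideas come from earlier work. Exponential prices are classical in online load balancing [16], and increasing weights are used for $\ell_\infty$ regression in [17]. A spatially discounted Lyapunov function for thresholded consensus appears in [18]. Our link protocol is a token-and-request scheme as in [19]. Comparing a lazy algorithm with a slowly changing reference solution follows [20], and gluing solutions by averaging follows [9], [10]. Lemma 2 adapts the recursion for private interior points [21]–[23]. The lower bound uses a halving adversary in the spirit of [24].

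Section II formulates the problem and Section III gives applications. Section IV presents the algorithms and results, which are proved in Section V. Section VI concludes the paper.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathrm{TV}$ is the total variation distance. Let $t_0=1$ and $t_{j+1}=2^{t_j}$. Then $\log^*T$ is the least $J$ with $t_J\ge T$. In particular, $\log^*T\le5$ for $T\le2^{65536}$.

## II. Problem Formulation

Agent $i\in\{1,\dots,m\}$ owns a variable $x_i\in X_i\subset\mathbb R^{n_i}$. It has a set $\mathcal N_i^+$ of in-neighbors and a private constraint
$$(x_j)_{j\in S_i}\in\mathcal F_i,\qquad S_i:=\{i\}\cup\mathcal N_i^+ .$$
As in [1], it stores the augmented variable $\mathbf x_i=(x_i,(x_{ji})_{j\in\mathcal N_i^+})$, where $x_{ji}$ is its copy of $x_j$. A *link* is a pair $(j,i)$ with $j\in\mathcal N_i^+$. The links are fixed, but the sets $\mathcal F_i$ may change over time.

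*Assumption 1 (Convexity and Boundedness):* Each $X_j$ is compact and convex. Each local domain $X^i:=\prod_{j\in S_i}X_j$ has diameter at most a known $D$. At all times, $\mathcal F_i$ is a nonempty closed convex subset of $X^i$.

*Assumption 2 (Communication):* The endpoints of a link can send each other messages, which may contain real numbers. Messages are not lost or duplicated, but may be delayed and reordered arbitrarily. Each local action is atomic.

These two assumptions hold throughout. We fix a tolerance $\varepsilon\in(0,D]$.

*Definition 1:* A point $x$ *$\varepsilon$-satisfies* constraint $i$ if some $z\in\mathcal F_i$ has $\|x_j-z_j\|\le\varepsilon$ for all $j\in S_i$. It is *$\varepsilon$-feasible* if it $\varepsilon$-satisfies every constraint.

The *travel* of an agent is the sum of the Euclidean lengths of all changes of its augmented variable.

*Example 1:* Place $m=2^{h+1}-1$ agents on a complete binary tree, with $X_j=[0,1]$. The root requires its variable to be $0$. Every other agent requires its variable to equal its parent's. All stored numbers start at $1$, and $\varepsilon=1/(4h+2)$. An $\varepsilon$-feasible point has $x_i\le(2h+1)\varepsilon=1/2$ for all $i$.

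Run any algorithm of [1] with relaxation parameters at most $1$. The stored numbers stay in $[0,1]$. Their sum is preserved by doubly stochastic averaging and by every projection except the root's. This sum must fall by at least $m/2$, so the root travels at least $m/2$ under every schedule. Theorem 1 below gives $O(\log^2m)$ for the same instance and tolerance.

*Problem 1:* Design a distributed algorithm that reaches an $\varepsilon$-feasible point without transmitting the constraints, and that keeps the travel of every agent and the traffic on every link small under every schedule.

## III. Application Examples

### A. Linear Programs

Let each agent hold some rows of a system $Ax\le b$, with box constraints on the variables. Adding rows to a system that remains feasible is covered by Theorem 1. Deleting and replacing rows is covered by Theorem 2. Neither bound involves a condition number of $A$.

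### B. Network Localization

Let $x_i\in\mathbb R^2$ be the position of a sensor, known to lie in a disk $X_i$. An angle-of-arrival measurement confines $x_j-x_i$ to a convex cone [1]. Suppose the sensors have bounded density and bounded range. Then Theorem 1 and Proposition 1 give $O((D/\varepsilon)^2\log(2D/\varepsilon))$ messages per link, however large the network is. If a sensor moves, it and its neighbors drop their old measurements before entering new ones. The problem then stays feasible and Theorem 2 applies.

## IV. Proposed Algorithms

Each link $(j,k)$ has one *courier*, a token that carries a value $c\in X_j$ between its endpoints. Agents and couriers are called *registers*. Distance is measured in hops, with a courier at distance $1/2$ from each endpoint of its link.

Set
$$\eta=\frac{\varepsilon}{4},\qquad \delta=\frac{\varepsilon}{32D},\qquad \lambda=\frac{\varepsilon}{96D^2}.$$
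Each register $a$ records its travel $\ell_a$ and a counter $s_a$, both initially zero. Its *weight* is
$$w_a=\exp(\lambda\ell_a-2\delta s_a).\tag{1}$$
The effective network size seen from $a$ is
$$V_a:=\sum_{\text{registers }b}e^{-\delta\,\mathrm{dist}(a,b)}\le m^2 .$$
If there are $O(R^p)$ registers within distance $R$ of $a$ for all $R\ge1$, then $V_a=O((D/\varepsilon)^p)$ for fixed $p$.

### A. Asynchronous Algorithm

On a link $(j,k)$, write $v$ for an endpoint's own value of the shared variable. Thus $v=x_j$ at agent $j$ and $v=x_{jk}$ at agent $k$. Each endpoint is *holding*, *watching* or *waiting*, and has a request flag that is initially clear.

To *dispatch* the courier, an endpoint sends it, records its value as $\hat c$, clears the flag and starts watching. Receiving the courier makes the endpoint holding. Receiving a request sets its flag.

---

**Algorithm 1** Asynchronous Algorithm

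Initialize each $\mathbf x_i\in X^i$ arbitrarily. On each link $(j,k)$, agent $j$ dispatches the courier with $c=x_j$, and agent $k$ starts out waiting.

At any time, an agent $i$ may take any enabled action.

- **(P)** If $\mathbf x_i$ is farther than $\eta$ from $\mathcal F_i$, replace it by its Euclidean projection onto $\mathcal F_i$.
- **(A)** If holding a courier $e$ with $\|v-c\|>\eta$, set both $v$ and $c$ to $(w_iv+w_ec)/(w_i+w_e)$. Then dispatch the courier.
- **(S)** If holding a courier with $\|v-c\|\le\eta$ and the flag is set, dispatch the courier.
- **(R)** If watching and $\|v-\hat c\|>2\eta$, send a request and start waiting.

Whenever a register moves, the length of the move is added to its travel. The counters $s_a$ stay zero.

---

An agent stores its augmented variable, one more vector per incident link, and a few scalars for each. It never blocks: while waiting on one link, it continues to project and to use its other links.

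The first result converts travel into work. It applies to both algorithms of this section.

*Proposition 1:* In every execution:

(a) Agent $i$ performs at most $4\ell_i/\varepsilon$ projections. A link with endpoints $j,k$ and courier $e$ carries at most $1+16(\ell_j+\ell_k+\ell_e)/\varepsilon$ messages.

(b) Suppose that (P) is not enabled at agent $i$, and that on every link $(j,i)$ no message is in transit and no action is enabled. Then the current point $(x_1,\dots,x_m)$ $\varepsilon$-satisfies constraint $i$.

*Assumption 3 (Common Solution):* Some point satisfies every constraint that any agent ever holds.

This covers a fixed feasible problem, and also constraints that are tightened over time.

*Theorem 1:* Under Assumption 3, in every execution of Algorithm 1, every register satisfies
$$\ell_a\le\frac{96D^2}{\varepsilon}\ln(2V_a)\le\frac{96D^2}{\varepsilon}\ln(2m^2).$$

In particular, every execution contains finitely many actions. Suppose the constraints eventually stop changing, and let any set of agents halt. If the other agents keep taking enabled actions and their messages are delivered, they come to rest. By Proposition 1(b), each running agent whose in-neighbors are running then has its constraint $\varepsilon$-satisfied.

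*Remark 1:* Strict feasibility gives an exact solution after finitely many actions. Replace $\mathcal F_i$ by the closed convex set of points that remain in $\mathcal F_i$ when each block is perturbed by at most $\gamma$. If these smaller sets have a common solution, run Algorithm 1 on them with $\varepsilon=\gamma$. At rest, the original constraints hold exactly.

### B. Generalized Algorithm for Changing Constraints

We now drop Assumption 3.

*Assumption 4 (Feasibility at Each Time):* Constraints change one at a time, at most $T$ times in total, and $T$ is known. The problem is feasible initially and after each change. A common clock gives the changes positive, strictly increasing time stamps.

The clock is not used to schedule actions. Let
$$n=\lfloor 80\cdot2^{\log^*T}/\delta\rfloor,\qquad r=n/2\le1280\cdot2^{\log^*T}D/\varepsilon .$$
Each register also carries a nondecreasing list of stamps $\tau=(\tau_1,\dots,\tau_n)$, initially all zero.

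---

**Algorithm 2** Generalized Asynchronous Algorithm

Run Algorithm 1 with three additions.

- When its constraint changes, an agent sets all its stamps to the stamp of that change.
- At the start of (A), let $\tau$ and $\tau'$ be the lists of the agent and the courier. Simultaneously for all $\rho<n$, set
$$\tau_{\rho+1}\leftarrow\max(\tau_{\rho+1},\tau'_\rho),\qquad \tau'_{\rho+1}\leftarrow\max(\tau'_{\rho+1},\tau_\rho).\tag{2}$$
- Each time an entry of a register's list increases, add one to its counter $s_a$. The average in (A) uses the weights obtained after these updates.

---

Stamps travel with the couriers and need no extra messages.

*Theorem 2:* Suppose Assumption 4 holds, and let $K_a$ be the number of changes at agents within distance $r$ of register $a$. In every execution of Algorithm 2,
$$\ell_a\le\frac{96D^2}{\varepsilon}\Big(\ln(2V_a)+160\cdot2^{\log^*T}K_a\Big).$$

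Thus an agent with no change within distance $r$ obeys the bound of Theorem 1, although its variable may be coupled to all the others. The conclusions about coming to rest are the same as for Theorem 1.

*Remark 2:* The radius $r$ is optimal up to a factor $O(2^{\log^*T})$. Take a path with $X_j=[0,1]$, constraints $x_i=x_{i-1}$, and $\varepsilon\le1/8$. Pin the first variable alternately to $0$ and $1$. In an $\varepsilon$-feasible point, every variable within distance $1/(16\varepsilon)$ of the first is within $1/4$ of the pinned value. Each such variable therefore travels at least $1/2$ per change.

### C. Optimality

An *online method* sees the constraints as they arrive. It outputs an $\varepsilon$-feasible point initially and after each change. It may be centralized and randomized, with unlimited computation.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/48$, and let $k\ge1$ be an integer. There is a network of at most $4^k/\varepsilon^2$ agents, with a random sequence of tightenings satisfying Assumption 3, such that:

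(a) each $X_j$ is a Euclidean unit ball, and each constraint involves at most three variables;

(b) for every online method, the largest distance traveled by one variable is at least $ck/\varepsilon$ in expectation;

(c) for every online method, the largest number of revisions of one variable is at least $ck/\varepsilon^2$ in expectation.

If $k\le1/(16\varepsilon)$, the network can be chosen to have maximum degree three.

Here $D\le2\sqrt3$. Given $m\ge\varepsilon^{-4}$, take the largest $k$ with $4^k/\varepsilon^2\le m$, and pad with isolated agents. Then $k=\Theta(\log m)$, so (b) matches Theorem 1.

Part (c) is matched as well. Run Algorithm 1 with tolerance $\varepsilon/2$, and let each agent publish a new value only after drifting more than $\varepsilon/2$ from the last one. The published point is $\varepsilon$-feasible at rest, and each agent publishes $O(D^2\varepsilon^{-2}\log m)$ times.

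## V. Convergence Proof

### A. The Potential Function

Write $x_a$ for the value of register $a$. For an agent, this is its augmented variable.

*Lemma 1:* Suppose that at every moment each register $a$ is assigned a reference point $y_a$ in its domain, such that:

(i) when agent $i$ performs (P), $y_i\in\mathcal F_i$;

(ii) when an agent and a courier average, their reference values for the shared variable differ by at most $\delta D$;

(iii) $y_a$ changes only when $s_a$ increases, and by at most $\delta D$ per unit of increase.

Then at all times $\lambda\ell_o\le\ln(2V_o)+2\delta s_o$ for every register $o$.

*Proof:* Fix $o$, put $\varphi_a=e^{-\delta\,\mathrm{dist}(o,a)}$, and define
$$\Phi=\sum_a\varphi_aw_a\big(D^2+\|x_a-y_a\|^2\big).$$
All values stay in their domains, so each bracket lies in $[D^2,2D^2]$. Hence $\Phi\ge w_oD^2$ always, and $\Phi\le2D^2V_o$ initially. By (1), it suffices to show that $\Phi$ never increases.

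We use two estimates. First, if $x_a$ or $y_a$ moves by $h$, then $\|x_a-y_a\|^2$ changes by at most $2Dh$. Second, a move of length $h\le D$ multiplies $w_a$ by $e^{\lambda h}\le1+2\lambda h$. We account for the move at the old weight, and then for this growth of the weight. The growth adds at most
$$4\lambda D^2\varphi_aw_ah=\tfrac{\eta}{6}\,\varphi_aw_ah\tag{3}$$
to $\Phi$.

*Counter increments.* By (iii), the bracket grows by at most $2\delta D^2$ per unit, hence by a factor at most $e^{2\delta}$. The weight falls by the same factor.

*Projections.* A projection has length $h>\eta$. By (i), it lowers $\|x_i-y_i\|^2$ by at least $h^2\ge\eta h$. This outweighs (3).

*Averaging.* Let the agent and the courier have weights $w,w'$, values $v,c$, and reference values $y,y'$ for the shared variable. Put $g=\|v-c\|>\eta$ and $u=(v-c)/g$. The new values are $v-hu$ and $c+h'u$, where
$$h+h'=g,\qquad wh=w'h'=:p .$$
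At the old weights, the two weighted squared distances change by
$$E=p\,(h-2\langle u,v-y\rangle),\qquad E'=p\,(h'+2\langle u,c-y'\rangle).$$
Both have absolute value at most $2Dp$. By (ii),
$$E+E'=p\,(-g+2\langle u,y-y'\rangle)\le p\,(-\eta+2\delta D)=-\tfrac34\eta p .$$

Let $\mu$ be the smaller of the two multipliers $\varphi$. The larger is at most $e^{\delta/2}\mu\le(1+\delta)\mu\le2\mu$. The two moves therefore change $\Phi$ by at most
$$-\tfrac34\eta p\mu+2Dp\,\delta\mu=-\tfrac12\eta p\mu .$$
By (3), the growth of the two weights adds at most $3\mu p\cdot\eta/6=\tfrac12\eta p\mu$. The total change is nonpositive.

No other event affects $\Phi$. ■

### B. Convergence Proof of Algorithm 1

*Proof of Proposition 1:* (a) Each projection adds more than $\eta$ to $\ell_i$, which gives the first claim.

Each averaging moves the agent or the courier by more than $\eta/2$. So the link has at most $2(\ell_j+\ell_k+\ell_e)/\eta$ averagings.

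At a dispatch we have $\|v-\hat c\|\le\eta$, and at a subsequent request $\|v-\hat c\|>2\eta$. The requesting agent has traveled more than $\eta$ in between, and it sends at most one request per dispatch. So the link carries at most $(\ell_j+\ell_k)/\eta$ requests.

Every dispatch after the first is caused by an averaging or clears a flag set by a request. Adding these counts gives the bound.

(b) Consider a link $(j,i)$. Its courier is held by one endpoint, where $\|v-c\|\le\eta$ and the flag is clear.

We claim that the other endpoint is not waiting. Its initial wait, if any, ended with the first delivery. Suppose it has sent a request and has not received the courier since. That request has arrived and set the holder's flag. Only a later dispatch could have cleared the flag, and that dispatch would have ended the wait. This is a contradiction.

The other endpoint is therefore watching. The courier's value still equals the recorded $\hat c$, because any change of the value causes an immediate dispatch. As (R) is not enabled, the watcher's value is within $2\eta$ of $c$. Hence $\|x_j-x_{ji}\|\le3\eta$.

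Finally, $\mathbf x_i$ is within $\eta$ of $\mathcal F_i$, and $4\eta=\varepsilon$. ■

*Proof of Theorem 1:* Let $y$ be the point in Assumption 3. Give agent $i$ the constant reference point $(y_j)_{j\in S_i}$, and give each courier of variable $j$ the reference point $y_j$. Lemma 1 applies with $s_a=0$. ■

### C. Convergence Proof of Algorithm 2

No fixed reference point is available now. The current solution cannot serve either, since one change may alter it everywhere. Instead, each register will refer to a mixture of past solutions, determined by its stamps.

*Definition 2:* Two nondecreasing lists $a,b$ of length $n$ *interlace* if $a_\rho\le b_{\rho+1}$ and $b_\rho\le a_{\rho+1}$ for all $\rho<n$. An *$(n,N,\delta)$-selector* assigns to each nondecreasing $a\in\{0,\dots,N-1\}^n$ a probability distribution $\xi_a$ on the integers in $[a_1,a_n]$, such that $\mathrm{TV}(\xi_a,\xi_b)\le\delta$ whenever $a$ and $b$ interlace.

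*Lemma 2:* For $0<\delta\le1$ and $n=\lfloor80\cdot2^{\log^*T}/\delta\rfloor$, there is an $(n,T+1,\delta)$-selector.

The proof is in the Appendix. The selector is used only in the analysis.

*Proof of Theorem 2:* The algorithm only compares stamps, so we may take them to be $1,2,\dots,T$. Let $y^\theta$ be a solution of the problem as it stands after $\theta$ changes. To a register with list $\tau$, assign the restriction of
$$\sum_\theta\xi_\tau(\theta)\,y^\theta$$
to the variables that it stores. If $\mathrm{TV}(\xi_\tau,\xi_{\tau'})\le\delta$, the two mixtures differ by at most $\delta D$ on any local domain.

The lists remain nondecreasing, and their entries never decrease. We check the three conditions of Lemma 1.

(i) For agent $i$, the entry $\tau_1$ is the stamp of its latest change, or $0$ if it has had none. The entry $\tau_n$ is at most the number of changes so far. Every $y^\theta$ with $\tau_1\le\theta\le\tau_n$ therefore satisfies the agent's current constraint. By convexity, so does the mixture.

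(ii) Write $\tau,\tau'$ for the lists before (2), with the convention $\tau'_0=0$. The new $\rho$th entry of the agent is $\max(\tau_\rho,\tau'_{\rho-1})$. This is at most $\max(\tau'_{\rho+1},\tau_\rho)$, the new $(\rho+1)$st entry of the courier. The symmetric inequality holds too. So the lists interlace when the average is taken.

(iii) When several entries of a list increase, update them one at a time, from the highest index down. Every intermediate list is nondecreasing. Two nondecreasing lists that differ in one position interlace. So each counted increase moves the reference point by at most $\delta D$.

It remains to bound $s_a$. By induction on the updates, a nonzero entry $\tau_\rho$ of register $a$ is the stamp of a change within distance $(\rho-1)/2\le r$ of $a$. Each entry thus increases at most $K_a$ times, and $s_a\le nK_a$. Since $2\delta n\le160\cdot2^{\log^*T}$, Lemma 1 gives the theorem. ■

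### D. Proof of the Lower Bound

*Proof of Theorem 3:* Let $q$ be the largest power of two with $48\varepsilon\sqrt q\le1$. Then $\sqrt q\ge1/(68\varepsilon)$.

There are $2^k$ *players*. Player $a$ owns a variable $x_a$ in the unit ball of $\mathbb R^{k\times q}$. The players enter a knockout tournament with a fixed bracket and $k$ stages.

A match between $a$ and $b$ at stage $s$ consists of $q$ *probes*. Probe $l$ draws an independent uniform sign $\sigma$. It then tightens one constraint so that every $\varepsilon$-feasible point satisfies
$$\Big|x_a(s,l)+x_b(s,l)-\frac{\sigma}{\sqrt q}\Big|\le\frac1{2\sqrt q}.\tag{4}$$
After all probes of a stage, independent fair coins choose its winners.

We give two networks that implement the probes. In both, the common solution is based on the following point $x^*$. If player $a$ loses at stage $s$, then row $s$ of $x_a^*$ contains the signs of that match divided by $\sqrt q$, and its other rows are zero. The champion has $x^*_a=0$. Thus $\|x^*_a\|\le1$, and the two players of every probe satisfy $x^*_a(s,l)+x^*_b(s,l)=\sigma/\sqrt q$.

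*First network.* For each pair $\{a,b\}$ and each $l$, add an agent whose in-neighbors are $a$ and $b$. Its constraint is trivial unless its probe occurs. It then becomes $x_a(s,l)+x_b(s,l)=\sigma/\sqrt q$. Since $2\varepsilon\le1/(2\sqrt q)$, inequality (4) holds. The point $x^*$ satisfies all constraints, and there are at most $q4^k$ agents.

*Second network, for $k\le1/(16\varepsilon)$.* Make each player the root of a complete binary tree whose leaves are the columns $l=1,\dots,q$. A nonroot node owns a variable in a unit ball, with $k$ rows and the columns below that node. It requires this variable to equal $\sqrt2$ times the corresponding part of its parent's variable. Let $Y_{a,l}\in\mathbb R^k$ be the variable at leaf $l$. In an $\varepsilon$-feasible point,
$$\Big|x_a(s,l)-\frac{Y_{a,l}(s)}{\sqrt q}\Big|\le\sum_{h\ge1}2^{-h/2}(1+\sqrt2)\varepsilon<6\varepsilon.\tag{5}$$

Next, for each $l$, join the leaves $(a,l)$ by a copy of the tournament bracket. Each match node owns a variable in the unit ball of $\mathbb R^k$, and its two children are its in-neighbors. Probe $l$ of a stage-$s$ match requires the $s$th coordinates of the children, in copy $l$, to sum to $\sigma$. Once the winner is chosen, the node also requires its own variable to equal that of the winning child.

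At the time of the probe, each child is joined to its player's leaf by $s-1$ such equalities. An $\varepsilon$-feasible point therefore satisfies
$$|Y_{a,l}(s)+Y_{b,l}(s)-\sigma|\le2\varepsilon+4(s-1)\varepsilon\le\tfrac14 .$$
Together with (5) and $12\varepsilon\le1/(4\sqrt q)$, this gives (4).

The equalities extend $x^*$ to a solution of all the constraints. Indeed, a node at depth $h$ of a player's tree gets at most $q/2^h$ nonzero entries, each of magnitude $\sqrt{2^h/q}$. It thus lies in the unit ball. Each match node copies a leaf. This network has maximum degree three and fewer than $3q2^k$ agents.

In both networks, the number of agents is at most $4^k/\varepsilon^2$.

*Counting.* Just before a probe, the value $x_a(s,l)+x_b(s,l)$ is independent of $\sigma$. With probability at least $1/2$, it is at distance at least $1/\sqrt q$ from $\sigma/\sqrt q$. In that event, (4) forces the two players to travel a combined distance of at least $1/(2\sqrt q)$, and at least one of them to revise its variable.

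Over a match, their expected combined travel is at least $\sqrt q/4$. Their expected combined number of revisions is at least $q/2$.

Given the history through the probes of stage $s$, the champion is uniformly distributed among the players of that stage. So during its stage-$s$ match, the champion has expected travel at least $\sqrt q/8$ and at least $q/4$ expected revisions. Summing over the $k$ stages proves (b) and (c). ■

In the first network, each probing agent receives at most one constraint. One may therefore regard the constraints as fixed and these agents as waking late. The lower bound then applies to any algorithm that, like Algorithm 1, serves the running agents without waiting for the others.

## VI. Conclusion and Future Works

For bounded domains and a fixed tolerance, weights that grow with travel keep the movement of every agent and the traffic on every link logarithmic under arbitrary asynchrony. The movement bound is optimal for online constraints. Discounting the weights by time stamps confines the additional cost of changes to a radius that is nearly independent of their number.

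Some questions remain open. Theorem 3 uses variables of growing dimension, and its degree-three version requires $\log m=O(1/\varepsilon)$. It does not settle scalar variables or larger networks of bounded degree. We have not shown that the traffic bound per link is optimal, or that the factors $2^{\log^*T}$ in Theorem 2 are necessary.

## Appendix: Proof of Lemma 2

*Base case.* For lists in $\{0,1,2\}^n$, let $\xi_a$ be the empirical distribution of the entries. For interlacing lists, the numbers of entries below any threshold differ by at most one. This gives an $(n,3,2/n)$-selector.

*Recursive step.* We turn an $(n,h+1,\beta)$-selector into a $(2(n+L),2^h,\beta+3/L)$-selector, for any integer $L\ge1$.

Put $M=n+L$. For a list $a$ of length $2M$, define the nested integer intervals
$$I_\rho(a)=[a_{M+1-\rho},\,a_{M+\rho}],\qquad1\le\rho\le M .$$
If $a$ and $b$ interlace, then $I_1(a)$ meets $I_1(b)$, and $I_\rho(a)\subset I_{\rho+1}(b)$ for $\rho<M$. The same holds with $a$ and $b$ exchanged.

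Let $k_\rho\in\{0,\dots,h\}$ be the least $k$ such that $I_\rho$ lies in a dyadic block of length $2^k$. The list $(k_1,\dots,k_n)$ is nondecreasing, and interlacing inputs give interlacing lists. Draw $k\in[k_1,k_n]$ using the given selector. Let $Q$ be the dyadic block of length $2^k$ that contains $I_1$.

Consider three candidates: the first point of $Q$, its last point, and the last point of its first half. If $k=0$, all three are the single point of $Q$.

At least one candidate lies in $I_n$. If $I_n\not\subset Q$, then $I_n$ contains an end of $Q$. Otherwise $k=k_n$, so $Q$ is the smallest block containing $I_n$, and $I_n$ contains the third candidate.

Give a candidate $t$ the score
$$u_a(t)=\#\{\rho:\ n<\rho\le M,\ t\in I_\rho(a)\},$$
and output a candidate with probability proportional to its score. The scores sum to at least $L$, and the output lies in $[a_1,a_{2M}]$.

For interlacing $a$ and $b$, couple the two draws of $k$ so that they agree with probability at least $1-\beta$. When they agree, the blocks $Q$ coincide, since $I_1(a)$ meets $I_1(b)$. Each of the three scores differs by at most one, so the conditional output distributions are within $3/L$ in total variation. This proves the step.

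*Parameters.* Let $J=\log^*T$ and $L_j=\lceil9(3/2)^j/\delta\rceil$. Start from $n_0=L_0$ and $N_0=3$, and apply the step $J$ times, with
$$n_j=2(n_{j-1}+L_j),\qquad N_j=2^{N_{j-1}-1}.$$
By induction $N_j\ge t_j+2$, so $N_J\ge T+1$. The total error is at most $\sum_{j\ge0}3/L_j\le\delta$. Since $L_j\le10(3/2)^j/\delta$,
$$n_J\le\sum_{j=0}^J2^{J-j+1}L_j\le80\cdot2^J/\delta .$$
For longer lists, apply the selector to the first $n_J$ entries. ■
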